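# Sharp Convergence Criteria for Over-Relaxed Proximal Point Algorithms in the (A, η, m)-Monotonicity Framework without Cocoercivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inexact over-relaxed proximal point algorithm for the equation $B(x)=R^{A,\eta}_{\rho,M}(A(x))$ is studied in Hilbert spaces, with no cocoercivity assumption on the resolvent. The kernel $A$ is $\kappa$-Lipschitz and $r$-strongly $\eta$-monotone, and $B$ is Lipschitz and strongly monotone. The operator of the associated inclusion is $m$-relaxed $\eta$-monotone at a solution and satisfies a global error bound with modulus $s$. For $\kappa ms<r$ we obtain an explicit convergence criterion and a linear factor, allowing relative errors that do not vanish. Both are best possible when $B$ deviates from the identity by less than one in a suitable relative sense. For gradient kernels we prove a second criterion. When $B=I$, $m=0$, the relaxation parameter $\alpha$ lies in $[1,2)$ and the relative errors are small, it reads
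$$4s^2(\kappa-r)\big(\kappa(\alpha-1)^2-r\big)<\rho^2\alpha^2(2-\alpha)^2 .$$
Among operators monotone at the solution, this criterion is necessary on an explicit interval of $\alpha$, and sharp within a factor $\sqrt2$ in $\rho$ for the remaining $\alpha$.

**Keywords:** Over-Relaxed Proximal Point Algorithm; (A, η, m)-Monotonicity; Error Bound; Optimal Linear Factor; Periodic Orbit

## 1. Introduction

Variational inequalities, saddle point problems and many equilibrium models can be written as operator inclusions, and the proximal point algorithm is a basic method for solving them. Its resolvent is often easier to evaluate when the identity is replaced by a kernel $A$ suited to the problem. Lan [3] defined such resolvents for $(A,\eta)$-monotone operators, and Verma [2] studied an over-relaxed $A$-proximal point algorithm. Li [1] extended this algorithm to the following problem in a real Hilbert space $H\ne\{0\}$ (see also [4]):

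Find $x\in H$ such that
$$B(x)\in R^{A,\eta}_{\rho,M}(A(x)),\qquad R^{A,\eta}_{\rho,M}=(A+\rho M)^{-1},\tag{1}$$
where $A,B:H\to H$, $\eta:H\times H\to H$, $M:H\to2^H$ and $\rho>0$. This is an equation when the resolvent is single-valued. For bijective $B$ it is equivalent to
$$0\in F(B(x)),\qquad F=M+\rho^{-1}C,\qquad C=A-A\circ B^{-1}.\tag{2}$$

Theorem 3.1 of [1] asserts linear convergence under an error bound and three further hypotheses. The iterates must be bounded. The operator $J=A\circ R^{A,\eta}_{\rho,M}\circ A$ must satisfy, for some $\gamma>1/2$, the cocoercivity condition
$$\langle J(x)-J(y),A(B(x))-A(B(y))\rangle\ge\gamma\|J(x)-J(y)\|^2.\tag{3}$$
Finally, the constants must satisfy a system of inequalities, which in fact has no solution (Remark 2.1).

Much more is known for $A=B=I$. Following Rockafellar [5], Tao and Yuan [6] found the optimal linear factor of the exact algorithm for relaxation parameters in $[1,2)$, and Gu and Yang [7] covered $(0,2)$. Ouyang [8] studied inexact versions. Evens et al. [9] and Alcantara [10] allowed self-adjoint linear kernels and imposed weakened monotonicity only relative to solutions.

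For nonlinear kernels, Le, Dao and Théra [11] and Le, Mordukhovich and Théra [12] assume that the pair $(M,A)$ is monotone, which amounts to (3) with $B=I$ and $\gamma\ge1$. The warped iterations of [13,14] avoid this assumption by adding a projection or correction step. Eckstein's Bregman method [15] uses gradient kernels without over-relaxation.

The aim of this paper is to determine when the algorithm of [1] itself converges without (3). We assume relaxed monotonicity at a solution and a global error bound. Theorem 3.1 treats general kernels and gives, under the restrictions stated there, the exact worst-case factor with nonvanishing relative errors. Theorem 3.2 says how large $\rho$ should be for a given over-relaxation when $A$ is a gradient. For $B=I$ and $m=0$, Theorem 3.3 shows that this bound is exact on an interval of relaxation parameters and never loses more than a factor $\sqrt2$. To our knowledge these criteria are new.

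Condition (3) already fails in very simple problems.

**Example 1.1.** Let $M(x)=(x_2,-x_1)$ be the saddle operator of $x_1x_2$ on $\mathbb R^2$. Let $B=I$ and $A=\operatorname{diag}(\kappa,r)$ with $\kappa>r>0$. Then (3) says that
$$\|v\|^2+\rho(r^{-1}-\kappa^{-1})v_1v_2\ge\gamma\|v\|^2\quad\text{for all }v.$$
No $\gamma>1/2$ satisfies this once $\rho(r^{-1}-\kappa^{-1})\ge1$. Our standing hypotheses hold with $m=0$ and $s=1$.

## 2. Preliminaries

This section collects the definitions and three lemmas. We regard $\mathbb C^k$ as a real Hilbert space. Standard facts on convex functions and monotone operators can be found in [18].

**Definition 2.1.** Let $r,\kappa,\tau>0$. With each inequality required for all $x,y\in H$:

i) $\eta$ is $\tau$-Lipschitz if $\|\eta(x,y)\|\le\tau\|x-y\|$;

ii) $A$ is $\kappa$-Lipschitz if $\|A(x)-A(y)\|\le\kappa\|x-y\|$;

iii) $A$ is $r$-strongly $\eta$-monotone if $\langle A(x)-A(y),\eta(x,y)\rangle\ge r\|x-y\|^2$.

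The prefix $\eta$ is omitted when $\eta(x,y)=x-y$.

**Definition 2.2.** Let $m\ge0$ and $s>0$.

i) $M$ is $(A,\eta,m)$-maximal monotone if $\langle w-w',\eta(z,z')\rangle\ge-m\|z-z'\|^2$ whenever $w\in M(z)$ and $w'\in M(z')$, and $A+\rho M$ is onto for every $\rho>0$.

ii) $F$ is $(\eta,m,s)$-regular at $z^*$ if $0\in F(z^*)$ and, whenever $w\in F(z)$,
$$\langle w,\eta(z,z^*)\rangle\ge-m\|z-z^*\|^2,\qquad \|z-z^*\|\le s\|w\|.\tag{4}$$

Thus an $(A,\eta,m)$-maximal monotone operator whose inverse is globally $s$-Lipschitz at $0$ is $(\eta,m,s)$-regular at its zero.

**Remark 2.1.** Definition 2.1 and the Cauchy–Schwarz inequality give
$$\|A(x)-A(y)\|\ge(r/\tau)\|x-y\|,$$
so $r\le\kappa\tau$. Condition (6) of [1] requires $\kappa\tau/(r-\rho m)<1$ with $0<\rho<r/m$, which is therefore impossible.

**Lemma 2.1.** Let $\alpha\ge1$, $0\le\sigma<1$ and $a=\alpha/(1-\sigma^2)$. For $\zeta\in\mathbb C$ put
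$$f(\zeta)=\frac{|1+\zeta-a|+a\sigma}{|1+\zeta|},\qquad f(-1)=\infty .\tag{5}$$

1) $f(\zeta)<1$ if and only if $\alpha+2\sigma|1+\zeta|<2+2\operatorname{Re}\zeta$.

2) Let $f(\zeta)<1$ and $\operatorname{Re}\zeta\le0$. If $u=v+d$ and
$$\|v\|\le|\zeta|\|d\|,\qquad\langle v,d\rangle\ge\operatorname{Re}\zeta\,\|d\|^2,\qquad\|y-v\|\le\sigma\|y-u\|,$$
then $\|u+\alpha(y-u)\|\le f(\zeta)\|u\|$.

*Proof.* 1) Squaring $|1+\zeta-a|<|1+\zeta|-a\sigma$ gives the stated inequality. Conversely, that inequality implies $|1+\zeta|>a(1+\sigma)/2\ge a\sigma$, so the squaring can be reversed.

2) By completing the square, $\|y-v\|\le\sigma\|y-u\|$ is equivalent to
$$\|\alpha(y-u)+ad\|\le a\sigma\|d\|.\tag{6}$$
If $d=0$, then $v=u=y=0$. Otherwise scale so that $\|d\|=1$, and put
$$X=\|v\|^2,\qquad c_1=(a-1)^2-2(a-1)\operatorname{Re}\zeta,\qquad c_2=1+2\operatorname{Re}\zeta .$$
Then $\|u-ad\|^2\le X+c_1$ and $\|u\|^2\ge X+c_2$. Also $0\le c_1<c_2$, since $|1+\zeta-a|<|1+\zeta|$. By (6),
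$$\|u+\alpha(y-u)\|-f(\zeta)\|u\|\le\sqrt{X+c_1}+a\sigma-f(\zeta)\sqrt{X+c_2}.$$
The right side increases with $X$ and vanishes at $X=|\zeta|^2$. □

The reduction to the complex plane is in the spirit of scaled relative graphs [16]. The next lemma uses a Moreau envelope of the conjugate of the potential of $A$. For $\nu=0$ this is, up to a factor 2, the Bregman distance used in [15]. The extension to $\nu>0$ was suggested by the interpolation inequalities of [19].

**Lemma 2.2.** Let $A=\nabla h$ be $r$-strongly monotone and $\kappa$-Lipschitz, with $h(0)=0$ and $A(0)=0$. Let $\lambda=\alpha-1\ge0$, $t>0$ and $\omega\ge0$. Put
$$b=1-\lambda^2-2\omega(\kappa+\lambda r),\qquad c=\kappa\lambda^2-r+2\alpha\omega\kappa r,$$
and suppose that
$$b>0,\qquad 4t^2(\kappa-r)c<b^2.\tag{7}$$
Then there is $\nu\ge0$ with $P:=b\nu-t^2(\kappa-r)\nu^2-c>0$. For any such $\nu$ and $0\le\sigma<1$, set $Q=1-2\kappa\omega+\kappa^2t^2$ and
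$$q_0=\sqrt{1-\frac{P}{(r+\nu)Q}},\qquad q_\sigma=q_0+\frac{\alpha\sigma}{1-\sigma}\sqrt{\frac{\kappa+\nu}{(r+\nu)Q}},\tag{8}$$
$$V(u)=\sup_{x\in H}\big\{2\langle u,x\rangle-2h(x)-\nu\|x\|^2\big\}.$$
Then $0<q_0<1$, the function $V$ is convex, and
$$\frac{\|u\|^2}{\kappa+\nu}\le V(u)\le\frac{\|u\|^2}{r+\nu}.\tag{9}$$
Moreover, if $q_\sigma<1$, $v=A(p)$, $u=v+d$ and
$$\|p\|\le t\|d\|,\qquad\langle d,p\rangle\ge-\omega\|d\|^2,\qquad\|y-v\|\le\sigma\|y-u\|,$$
then $V(u+\alpha(y-u))\le q_\sigma^2V(u)$.

*Proof.* If $\kappa>r$, then $\nu=b/(2t^2(\kappa-r))$ gives $P>0$. If $\kappa=r$, then $c=-rb$ and $\nu=0$ does. The function $V$ is a supremum of affine functions, so it is convex.

For any $p$ and $v=A(p)$, the quantity $2[h(x)-h(p)-\langle v,x-p\rangle]$ lies between $r\|x-p\|^2$ and $\kappa\|x-p\|^2$. In particular,
$$\Phi:=2[\langle v,p\rangle-h(p)]\le\kappa\|p\|^2.$$
Insert the two quadratic bounds in the definition of $V$ and maximize. For every $e\in H$ this gives
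$$\Phi+L_\kappa(e)\le V(v+e)\le\Phi+L_r(e),\qquad L_k(e)=\frac{\|e\|^2+2k\langle e,p\rangle-k\nu\|p\|^2}{k+\nu}.$$
The case $p=0$ is (9).

Let $\bar u=v-\lambda d$. For $0\le\chi\le1$ we obtain
$$V(\bar u)-\chi V(u)\le(1-\chi)\kappa\|p\|^2+L_r(-\lambda d)-\chi L_\kappa(d).$$
On the right, the coefficient of $\langle d,p\rangle$ is nonpositive. The coefficient of $\|p\|^2$ is at least $\frac{\kappa\nu}{\kappa+\nu}-\frac{r\nu}{r+\nu}\ge0$. Hence
$$V(\bar u)-\chi V(u)\le(D_1-\chi D_2)\|d\|^2,$$
where
$$D_1=\kappa t^2+\frac{\lambda^2+2r\lambda\omega-r\nu t^2}{r+\nu}>0,\qquad D_2=\kappa t^2+\frac{1-2\kappa\omega-\kappa\nu t^2}{\kappa+\nu}=\frac Q{\kappa+\nu}.$$
Expansion gives $D_2-D_1=P/((r+\nu)(\kappa+\nu))$, so $q_0^2=D_1/D_2\in(0,1)$. Taking $\chi=q_0^2$ and $\chi=1$, we find
$$V(\bar u)\le q_0^2V(u),\qquad \frac{P\|d\|^2}{(r+\nu)(\kappa+\nu)}\le V(u)-V(\bar u).\tag{10}$$

The function $V/2$ is the conjugate of an $(r+\nu)$-strongly convex function, so its gradient is $(r+\nu)^{-1}$-Lipschitz. As $V\ge0$, it follows that $\|\nabla(V/2)\|^2\le V/(r+\nu)$. Thus $W=\sqrt V$ is $(r+\nu)^{-1/2}$-Lipschitz.

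Now $u+\alpha(y-u)=\bar u+\alpha(y-v)$ and $\|y-v\|\le\sigma\|d\|/(1-\sigma)$. By (10),
$$W(u+\alpha(y-u))\le W(\bar u)+E\sqrt{W(u)^2-W(\bar u)^2},\qquad E=\frac{\alpha\sigma}{1-\sigma}\sqrt{\frac{\kappa+\nu}P}.$$
We have $q_\sigma=q_0+E\sqrt{1-q_0^2}$. So $q_\sigma<1$ gives $E^2<(1-q_0)/(1+q_0)$, whence $(1+E^2)q_0^2<1$. The function $x\mapsto x+E\sqrt{1-x^2}$ therefore increases on $[0,q_0]$. Since $W(\bar u)\le q_0W(u)$, the assertion follows. □

The last lemma builds a kernel from the projection onto a polytope with cyclic symmetry. Goujaud, Taylor and Dieuleveut [17] used projections onto regular polygons to produce cycles of the heavy-ball method.

**Lemma 2.3.** Let $\dim H<\infty$ and $0<r<\kappa$, and let $U$ be orthogonal with $U^N=I$. Let $p,v,d\in H$ satisfy $p,d\neq0$ and $\langle d,p\rangle\ge0$, and let the points $U^np$, $0\le n<N$, be distinct. Suppose that $Y=v-rp$ and $Z=\kappa p-v$ satisfy
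$$\langle U^jY,Z\rangle\le\langle Y,Z\rangle\quad\text{for all integers }j.\tag{11}$$
Then, for each $0<\rho\le s\|d\|/\|p\|$, there are an $r$-strongly monotone, $\kappa$-Lipschitz gradient $A$ and a continuous $M:H\to H$ such that $A+\rho M$ is onto and, for all $x$ and $n$,
$$\langle M(x),x\rangle\ge0,\qquad\|x\|\le s\|M(x)\|,\qquad A(U^np)=U^nv,\qquad\rho M(U^np)=U^nd .$$

*Proof.* Let $\Pi$ be the projection onto $K=\operatorname{conv}\{U^jY\}$, and set
$$A(x)=rx+\Pi((\kappa-r)x).$$
The map $\Pi$ is monotone and nonexpansive, and it is the gradient of $\frac12(\|x\|^2-\operatorname{dist}(x,K)^2)$. So $A$ is a gradient with the required constants. By (11), $U^nZ$ is normal to $K$ at $U^nY$. Since $(\kappa-r)p=Y+Z$, we get $A(U^np)=rU^np+U^nY=U^nv$.

Choose disjoint closed balls of a common radius $\varrho$ about the points $U^np$, none containing $0$. Put $S(x)=x$ outside them. In the $n$th ball put
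$$S(x)=(1-\chi)x+\chi\tilde d_n(x),\qquad\chi=1-\|x-U^np\|/\varrho,$$
where $\tilde d_n(x)$ is the projection of $U^nd$ onto the half-space $\{y:\langle y,x\rangle\ge0\}$. Then $S$ is continuous and $S(U^np)=U^nd$. At every other $x\ne0$ we have $\langle S(x),x\rangle>0$. Define $M(0)=0$ and
$$M(x)=\frac{\|d\|}{\rho\|p\|}\,\|x\|\,\frac{S(x)}{\|S(x)\|}\qquad(x\neq0).$$
The stated relations follow. Finally, $A+\rho M$ is continuous and coercive, so it is onto by Brouwer's theorem. □

## 3. Algorithms and Approximation-Solvability

We now state the iteration of [1], allowing any selection from the resolvent, and determine when it converges.

**Algorithm 3.1.** *Step 1.* Fix $x_0\in H$, $\alpha\ge1$ and $0\le\sigma<1$.

*Step 2.* Given $x_n$, take $z_n\in R^{A,\eta}_{\rho,M}(A(x_n))$ and $y_n$ with
$$\|y_n-A(z_n)\|\le\sigma\|y_n-A(B(x_n))\|.$$

*Step 3.* Take $\alpha_n\in[0,\alpha]$ and $x_{n+1}$ with
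$$A(B(x_{n+1}))=(1-\alpha_n)A(B(x_n))+\alpha_ny_n.$$
Replace $n$ by $n+1$ and return to Step 2.

**Remark 3.1.** A *run* is any infinite sequence satisfying these steps. Runs exist from every $x_0$ if $A\circ B$ and $A+\rho M$ are onto. In the setting of [1], the point $z_n$ is unique.

Our standing hypotheses are the following.

**(H1)** $\eta$ is $\tau$-Lipschitz, and $A$ is $\kappa$-Lipschitz and $r$-strongly $\eta$-monotone.

**(H2)** $B$ is Lipschitz and $\delta$-strongly monotone, hence bijective, and
$$\|C(x)-C(y)\|\le\varepsilon\|A(x)-A(y)\|\quad\text{for all }x,y\in H.$$

**(H3)** The operator $F$ in (2) is $(\eta,m,s)$-regular at a point $z^*$.

The number $\varepsilon$ measures the deviation of $B$ from the identity. By Remark 2.1, $\varepsilon=1+\kappa\tau/(r\delta)$ is always admissible. For $B=I$ we take $\varepsilon=0$, and then $F=M$. As with the error bound in [1], (H3) includes the existence of a zero.

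Write
$$x^*=B^{-1}(z^*),\quad u^*=A(z^*),\quad u_n=A(B(x_n)),\quad d_n=u_n-A(z_n).$$
Since $A(x_n)=u_n-C(B(x_n))$, Step 2 shows that $w_n=\rho^{-1}[d_n-C(B(x_n))+C(z_n)]$ satisfies
$$w_n\in F(z_n),\qquad\|\rho w_n-d_n\|\le\varepsilon\|d_n\|.\tag{12}$$
Remark 2.1 and (H2) also give
$$\|x_n-x^*\|\le\frac{\tau}{r\delta}\|u_n-u^*\|.\tag{13}$$

**Theorem 3.1.** Assume (H1)–(H3) and $\kappa ms<r$. Put
$$\theta=\arccos\frac r{\kappa\tau},\quad\xi=\arcsin\frac{ms}\tau,\quad\vartheta=\theta+\xi,\quad T=\frac{\kappa s}\rho,\quad\zeta_0=iTe^{i\vartheta}.$$
Let $q$ be the supremum of the function (5) over the disc $\mathcal D=\{\zeta:|\zeta-\zeta_0|\le\varepsilon T\}$. Then:

1) $x^*$ is the only solution of (1).

2) If $q<1$, every run satisfies
$$\|u_{n+1}-u^*\|\le\Big(1-\frac{\alpha_n}\alpha(1-q)\Big)\|u_n-u^*\|.$$
Hence $x_n\to x^*$ if $\sum\alpha_n=\infty$. The convergence is R-linear if $\liminf\alpha_n>0$, and has factor at most $q$ if $\alpha_n\equiv\alpha$.

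3) For $\sigma=0$, the condition $q<1$ is equivalent to
$$\alpha+2T(\sin\vartheta+\varepsilon)<2.\tag{14}$$
For $\varepsilon=0$, it is equivalent to
$$\alpha+2T\sin\vartheta+2\sigma\sqrt{1-2T\sin\vartheta+T^2}<2.\tag{15}$$

4) Let $\varepsilon<1$. There are linear data on $\mathbb R^2$ satisfying (H1)–(H3) with the given $r,\kappa,\tau,m,s,\varepsilon,\rho$, and a run with $\alpha_n\equiv\alpha$ and $x_0\ne x^*$, such that:

- if $q<1$, then $\|x_n-x^*\|=q^n\|x_0-x^*\|$ for all $n$;
- if $q\ge1$, then $x_n\not\to x^*$.

The resolvent in this example is single-valued. If $\varepsilon=0$, then $B=I$ and $M$ is $(A,\eta,m)$-maximal monotone.

*Proof.* Assertion 1) follows from (2) and (4). Assertion 3) follows from Lemma 2.1, since $\min_{\mathcal D}\operatorname{Re}\zeta=-T(\sin\vartheta+\varepsilon)$. Note also that $\kappa ms<r$ means $\sin\xi<\cos\theta$, so $0\le\vartheta<\pi/2$.

To prove 2), fix $n$ and put $p=z_n-z^*$, $v=A(z_n)-u^*$, $d=d_n$ and $w=w_n$. We claim that some $\zeta\in\mathcal D$ satisfies
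$$\operatorname{Re}\zeta\le0,\qquad\|v\|\le|\zeta|\|d\|,\qquad\langle v,d\rangle\ge\operatorname{Re}\zeta\,\|d\|^2.\tag{16}$$
If $v=0$, take $\zeta=\zeta_0$. Otherwise $p,w,d$ are nonzero, by (4) and (12).

Embed $H$ in $H\times\mathbb R$, and choose a last coordinate for $\eta(z_n,z^*)$ so that the resulting vector $\tilde\eta$ has norm exactly $\tau\|p\|$. By (H1) and (4),
$$\cos\angle(v,\tilde\eta)\ge\frac r{\kappa\tau},\qquad\cos\angle(w,\tilde\eta)\ge-\frac{m\|p\|}{\tau\|w\|}\ge-\frac{ms}\tau .$$
The triangle inequality for angles gives $\angle(v,w)\le\pi/2+\vartheta$. Put
$$\varphi=\angle(w,d),\quad\varphi'=\min\{\varphi,\pi/2-\vartheta\},\quad L=\rho\|w\|/\|d\|,\quad\zeta=\zeta_0Le^{i\varphi'}.$$
By (12), $|Le^{i\varphi'}-1|\le|Le^{i\varphi}-1|\le\varepsilon$, so $\zeta\in\mathcal D$. Furthermore,
$$\|v\|\le\kappa s\|w\|=|\zeta|\|d\|,\qquad\angle(v,d)\le\min\{\pi,\tfrac\pi2+\vartheta+\varphi\}=\arg\zeta\in[\tfrac\pi2,\pi].$$
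This proves (16). Lemma 2.1 now yields
$$\|u_n+\alpha(y_n-u_n)-u^*\|\le q\|u_n-u^*\|.$$
The point $u_{n+1}$ is the convex combination of $u_n$ and $u_n+\alpha(y_n-u_n)$ with weights $1-\alpha_n/\alpha$ and $\alpha_n/\alpha$. Together with (13), this gives 2).

To prove 4), choose $\zeta\in\mathcal D\setminus\{-1\}$ with $f(\zeta)=q$ if $q<\infty$, and with $f(\zeta)\ge1$ otherwise. Put $\beta=\zeta/\zeta_0$, so that $|\beta-1|\le\varepsilon<1$. On $H=\mathbb C$ take $\eta(x,y)=\tau(x-y)$ and the multiplication operators
$$A=\kappa e^{i\theta},\quad B=\beta^{-1},\quad F=s^{-1}e^{-i(\pi/2+\xi)},\quad M=F-\rho^{-1}(1-\beta)A .$$
Here $C=(1-\beta)A$ and $\operatorname{Re}\beta^{-1}>0$, and (H1)–(H3) hold with $z^*=0$.

Since $A+\rho M=\rho F(1+\zeta)\ne0$, we find $d_n=u_n/(1+\zeta)$. Let $\psi$ be an argument of $1+\zeta-a$, arbitrary if this number is zero. By (6), the choice
$$\alpha(y_n-u_n)=-ad_n+a\sigma e^{i\psi}d_n$$
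is admissible. It gives $|u_{n+1}|=f(\zeta)|u_n|$, and hence $|x_{n+1}|=f(\zeta)|x_n|$.

If $\varepsilon=0$, then $B=I$ and $M=F$. By linearity, $M$ satisfies the inequality in Definition 2.2 i). Also $A+\rho'M\ne0$ for every $\rho'>0$, because $\vartheta<\pi/2$. □

**Remark 3.2.** 1) For $A=B=I$, $\eta(x,y)=x-y$ and $m=\sigma=0$, we recover the factor $q^2=1-\alpha(2-\alpha)/(1+T^2)$ of [6]. The example in 4) extends the rotation used there. For $\sigma>0$, (15) gives the exact tolerance
$$\sigma<\frac{2-\alpha}{2\sqrt{1+T^2}}.$$

2) If the resolvent is single-valued and (3) does hold, it can still be used. Put $T_1=(1+\varepsilon)T$. Then (16) holds for a number $\zeta$ of modulus $T_1$ and real part $-\min\{T_1,(1-\gamma)_+T_1^2\}$. By Lemma 2.1, the convergence is linear when $\alpha<2-2(1-\gamma)_+T_1^2$, $\liminf\alpha_n>0$ and $\sigma$ is small. This is a satisfiable replacement for condition (6) of [1].

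For $B=I$, $m=0$ and $\tau=1$, condition (14) reads
$$\rho(2-\alpha)>2s\sqrt{\kappa^2-r^2}.$$
Gradient kernels need less.

**Theorem 3.2.** Assume (H1)–(H3) with $\eta(x,y)=x-y$, and let $A$ be a gradient. Put
$$\lambda=\alpha-1,\qquad t=(1+\varepsilon)s/\rho,\qquad\omega=\rho mt^2+\varepsilon t.$$
Suppose that (7) holds, and let $\sigma$ be small enough that $q_\sigma<1$ in (8). Then every run satisfies
$$\|u_n-u^*\|^2\le\frac\kappa r\,\|u_0-u^*\|^2\prod_{k<n}\Big(1-\frac{\alpha_k}\alpha(1-q_\sigma^2)\Big).$$
In particular, $x_n$ converges R-linearly to the unique solution if $\liminf\alpha_n>0$. For $B=I$ and $m=0$, condition (7) is
$$\alpha<2,\qquad4s^2(\kappa-r)\big(\kappa(\alpha-1)^2-r\big)<\rho^2\alpha^2(2-\alpha)^2.\tag{17}$$

*Proof.* Let $p=z_n-z^*$. By (4) and (12), $\|p\|\le t\|d_n\|$ and
$$\langle d_n,p\rangle\ge-\rho m\|p\|^2-\varepsilon\|d_n\|\|p\|\ge-\omega\|d_n\|^2.$$
Apply Lemma 2.2 to the gradient $x\mapsto A(z^*+x)-u^*$. Convexity of $V$ gives
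$$V(u_{n+1}-u^*)\le\Big(1-\frac{\alpha_n}\alpha(1-q_\sigma^2)\Big)V(u_n-u^*).$$
The estimate and the convergence follow from (9) and (13). Uniqueness follows from (4). Substituting $\omega=0$ and $t=s/\rho$ in (7) gives (17). □

If $\kappa\lambda^2\le r$, then (17) places no restriction on $\rho$. Otherwise it requires $\rho>\rho_0$, where
$$\rho_0=\frac{2s\sqrt{(\kappa-r)(\kappa\lambda^2-r)}}{\alpha(1-\lambda)}.$$
We next examine the necessity of this bound. Call $\rho$ *cyclic* if there are finite-dimensional data with the following properties:

- (H1)–(H3) hold with the given $r,\kappa,s$, and with $B=I$, $m=0$ and $\eta(x,y)=x-y$;
- $A$ is a gradient, $M$ is single-valued and continuous, and $A+\rho M$ is onto;
- some run with $\sigma=0$ and $\alpha_n\equiv\alpha$ is periodic and nonconstant.

**Theorem 3.3.** Let $0<r<\kappa$ and $\sqrt{r/\kappa}<\lambda=\alpha-1<1$. Put
$$\mu=\frac{\alpha(\kappa\lambda^2-r)}{(1-\lambda)(\kappa\lambda+r)}.$$

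1) If $\mu^2\le\lambda$, then $\rho$ is cyclic if and only if $\rho\le\rho_0$.

2) If $\mu^2>\lambda$, then every $\rho\le\rho_0/\sqrt2$ is cyclic, and no $\rho>\rho_0$ is.

3) If $\mu(\mu+\alpha)=\lambda\tan^2(\pi/N)$ for an integer $N\ge4$, then 1) applies. For every $\rho\le\rho_0$, the cycle can then be realized in $\mathbb R^2$ with $M$ linear and skew, hence maximal monotone.

*Proof.* By Theorem 3.2, no $\rho>\rho_0$ is cyclic. For the other direction, we seek $U,p,v,d$ as in Lemma 2.3 that also satisfy
$$(I-U)v=(U+\lambda I)d,\quad\text{that is,}\quad U(v+d)=v-\lambda d.\tag{18}$$
Then $x_n=A^{-1}(U^n(v+d))$, $z_n=U^np$ and $y_n=U^nv$ form a periodic run. It is nonconstant because $u_{n+1}-u_n=-\alpha U^nd$. Thus every $\rho\le s\|d\|/\|p\|$ is cyclic. Write $\ell=\kappa-r$.

*Construction for 1).* Put $a_1=\lambda+\mu$ and $a_2=(1+\mu)/\lambda$. The definition of $\mu$ gives
$$\lambda a_2-a_1=1-\lambda,\qquad\kappa a_1+ra_2=\frac{2(\kappa\lambda-r)}{1-\lambda},\qquad\kappa\lambda a_1-ra_2=\kappa(\mu-\lambda)+r(1-\mu).\tag{19}$$
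Define $\varphi_0\in(0,\pi)$ by $\tan^2(\varphi_0/2)=\mu(\mu+\alpha)/\lambda$. Equivalently, $a_1a_2(1+\cos\varphi_0)=2$. Let
$$N=\max\{4,\lceil2\pi/\varphi_0\rceil\},\qquad\varphi_1=2\pi/N,\qquad\varphi_2=2\pi\lfloor N/2\rfloor/N,$$
so that $\varphi_1\le\varphi_0<\varphi_2\le\pi$.

On $\mathbb C^2$ take $U=\operatorname{diag}(e^{i\varphi_1},e^{i\varphi_2})$. Choose a unit vector $g=(g_1,g_2)$ with
$$\langle Ug,g\rangle=|g_1|^2\cos\varphi_1+|g_2|^2\cos\varphi_2=\cos\varphi_0.\tag{20}$$
Necessarily $g_1\ne0$. Set
$$p=(a_1U+\lambda a_2I)g,\qquad d=(ra_2I-\kappa a_1U)g,$$
and define $v$ by (18). The first coordinate of $p$ is nonzero, so the points $U^np$, $0\le n<N$, are distinct. From (19) and (20),
$$\begin{aligned}
\langle d,p\rangle&=(\kappa a_1+ra_2)(\lambda a_2-a_1)-2(\kappa\lambda-r)=0,\\
\|p\|^2&=(\lambda a_2-a_1)^2+4\lambda=\alpha^2,\\
\|d\|^2&=(\kappa a_1+ra_2)^2-4\kappa r=\frac{4\ell(\kappa\lambda^2-r)}{(1-\lambda)^2}.
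\end{aligned}$$
Thus $s\|d\|/\|p\|=\rho_0$, and it remains to verify (11).

Using (19) again, we obtain
$$(U-I)Y=\ell U[\lambda(U-I)+\mu(U+I)]g,\qquad(U-I)Z=\ell[(U-I)-\mu(U+I)]g .$$
Let $k_l=\cot(\varphi_l/2)$ for $l=0,1,2$. Then $(U+I)(U-I)^{-1}=\operatorname{diag}(-ik_1,-ik_2)$. For $k\ge0$ write
$$\Gamma(k)=(\lambda-i\mu k)(1-i\mu k)=|\Gamma(k)|e^{-i\psi(k)},\qquad\psi(k)=\arctan\frac{\mu k}\lambda+\arctan(\mu k),$$
and put $\psi_l=\psi(k_l)$. It follows that
$$G(j):=\ell^{-2}\langle U^{j-1}Y,Z\rangle=\sum_{l=1}^2|g_l|^2|\Gamma(k_l)|\cos(j\varphi_l-\psi_l).$$
Condition (11) says that $G(j)\le G(1)$ for all $j$.

For $k=\cot(\varphi/2)$ we have
$$\operatorname{Re}\big[(e^{i\varphi}-1)\Gamma(k)\big]=\mu(\mu+\alpha)(1+\cos\varphi)-\lambda(1-\cos\varphi).$$
This expression is affine in $\cos\varphi$ and vanishes at $\varphi_0$. Hence $\psi_0=\varphi_0/2$, and (20) gives $G(1)=G(0)$.

We claim that
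$$0\le\psi_1\le2\pi/N,\qquad0\le\psi_2\le\pi/N.\tag{21}$$
If $N=4$, then $k_1=1$ and $k_2=0$, and (21) follows from $\operatorname{Re}\Gamma(1)=\lambda-\mu^2\ge0$.

Let $N\ge5$, so that $\varphi_0/2<\pi/(N-1)\le\pi/4$. The function $\psi$ is concave, $\psi(0)=0$ and $k_1\ge k_0$. Using $k_1\le N/\pi$ and $\tan x\le4x/\pi$ on $[0,\pi/4]$, we get
$$\psi_1\le\frac{k_1}{k_0}\,\frac{\varphi_0}2\le\frac{4N}{(N-1)^2}\le\frac{25}{4N}<\frac{2\pi}N .$$
On $(0,k_0]$ we have $\psi<\pi/4$, and $k^{-1}\tan\psi(k)=\alpha\mu/(\lambda-\mu^2k^2)$ is increasing. Since $k_2<k_0$,
$$\tan\psi_2\le k_2\tan^2(\varphi_0/2)\le k_2\le\tan\frac\pi{2N}.$$
This proves (21).

Now let $2\le j\le N$. By (21), $j\varphi_1-\psi_1$ lies in $[\psi_1,2\pi-\psi_1]$. Since $j\varphi_2$ is a multiple of $2\pi/N$, the angle $j\varphi_2-\psi_2$ lies in $[\psi_2,2\pi-\psi_2]$ modulo $2\pi$. So each cosine in $G(j)$ is at most its value at $j=0$, and $G(j)\le G(0)=G(1)$. As $G$ has period $N$, this proves (11) and assertion 1).

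*Construction for 2).* If $\kappa\lambda^3\le r$, then $\mu\le\alpha\lambda/(1+\lambda^2)\le\sqrt\lambda$. So in the present case $\kappa\lambda^3>r$. On $\mathbb C\times\mathbb R$ take
$$U=\operatorname{diag}(i,-1),\qquad p=(\sqrt2\,\alpha,\ 1-\lambda),\qquad v=(\sqrt2(\kappa\lambda+r),\ r-\kappa\lambda),$$
$$d=\Big(\frac{\sqrt2(1-i)(\kappa\lambda+r)}{\lambda+i},\ \frac{2(\kappa\lambda-r)}{1-\lambda}\Big).$$
Then (18) holds, the four points $U^np$ are distinct, and
$$\langle d,p\rangle=\frac{4(\kappa\lambda^3-r)}{1+\lambda^2}>0.$$
Moreover, $Y=\lambda\ell(\sqrt2,-1)$ and $Z=\ell(\sqrt2,1)$. For $j=0,1,2,3$, the numbers $\langle U^jY,Z\rangle/(\lambda\ell^2)$ are $1,1,-3,1$, so (11) holds.

Put $\Delta=\ell(\kappa\lambda^2-r)=(\kappa\lambda-r)^2-\kappa r(1-\lambda)^2$. Then
$$\|d\|^2=\frac{4(\kappa\lambda+r)^2}{1+\lambda^2}+\frac{4(\kappa\lambda-r)^2}{(1-\lambda)^2}\ge4\Delta\Big(\frac1{2\alpha^2}+\frac1{(1-\lambda)^2}\Big)=\frac{\rho_0^2}{2s^2}\|p\|^2 .$$
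This proves 2).

*Construction for 3).* Here $\mu^2<\lambda$ and $\varphi_0=\varphi_1$. Hence $g_2=0$ in the construction for 1), and all the vectors lie in $\mathbb C$. Since $\langle d,p\rangle=0$, the number $d/(\rho p)$ is purely imaginary, with modulus $\rho_0/(\rho s)\ge1/s$. Keep the kernel of Lemma 2.3 on $\mathbb C$, and let $M$ be multiplication by this number. It has all the properties required in that lemma. □

**Remark 3.3.** 1) The quotient
$$\frac\mu{\sqrt\lambda}=\frac{\alpha\sqrt\lambda}{1-\lambda}\Big(1-\frac{r(1+1/\lambda)}{\kappa\lambda+r}\Big)$$
increases from $0$ to $\infty$ on $(\sqrt{r/\kappa},1)$. So assertion 1) covers an interval $1+\sqrt{r/\kappa}<\alpha\le\alpha^\dagger$. The proof of 2) shows that $\alpha^\dagger\ge1+(r/\kappa)^{1/3}$. By continuity, case 3) occurs for every $N\ge4$ and all $r<\kappa$.

2) Outside case 3), the constructed $M$ is only asserted to be monotone at the solution, and its resolvent may be multi-valued.

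3) Our criteria are strict inequalities, so they survive a small increase of $\alpha$ and $\sigma$. Applied to a tail of the run, they cover $\limsup\alpha_n=\alpha$ and tolerances $\sigma_n\to0$, including the summable tolerances of [1]. For $B=I$, the convergence proofs also allow variable parameters $\rho_n\ge\rho$.

4) Condition (4) is used for convergence only at the pairs $(z_n,w_n)$. It is therefore enough that it hold for $w$ in a ball containing all the $w_n$.

## 4. Conclusions

Under relaxed monotonicity at a solution and a global error bound, we have proved linear convergence of the over-relaxed proximal point algorithm for (1) in explicit parameter regions. Cocoercivity, boundedness of the iterates and summability of the errors are not assumed. For general kernels with $\kappa ms<r$ and $\varepsilon<1$, both the region and the factor are exact.

For gradient kernels with $B=I$ and $m=0$, criterion (17) is exact up to $\alpha^\dagger$ among operators monotone at the solution, and sharp within a factor $\sqrt2$ in $\rho$ beyond it. Maximal monotone operators attain its boundary at infinitely many values of $\alpha$. We have not determined the exact boundary for $\alpha>\alpha^\dagger$, nor for maximal monotone operators at the remaining values of $\alpha$.
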